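# Model-free feature screening with weak local signals and high collinearity: minimax rates and computational thresholds in Gaussian factor designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of at most $s$ contributing variables in nonparametric regression when the signal is weak and the $p$ explanatory variables are highly collinear. The design follows a Gaussian $K$-factor model with known idiosyncratic standard deviation $\sigma$. The regression function is $\beta$-Hölder, and each contributing variable changes it by at least $\delta$ somewhere in the bulk of the design. No marginal signal is assumed. Here $s$, $K$ and $\beta$ are fixed, $\delta$ and $\sigma$ may vanish, and $p$ grows faster than any power of the sample size. We find the minimax sample size up to a constant, and attain it by iterating a self-Studentized local statistic. When $\delta$ and $\sigma$ are powers of the sample size, we also find the exponent of $p$ in the statistical query complexity, except on the phase boundaries. If $\sigma$ exceeds the bandwidth $\delta^{1/\beta}$, the exponent is $s$. If $\sigma$ is below the bandwidth, the exponent is bounded independently of $s$, and equals one for $\beta\le2$. For one factor and larger $\beta$, it changes at thresholds given by Turán numbers. The lower bounds hold whenever the relevant loadings have many near copies, as in equicorrelated designs.

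*Key words:* collinearity, feature screening, local signal, minimax rate, statistical query.

## 1. Introduction

Independence screening reduces a high-dimensional regression problem by examining one explanatory variable at a time; see Fan and Lv (2008) and Fan, Feng and Song (2011). Chang, Tang and Wu (2016), hereafter CTW, developed a model-free version that detects local contributions. Their theory asks the marginal regression $\mathbb E(Y|X_j=x)$ to be large at some $x$ for every contributing variable. For exact selection, it must also be uniformly small for all other variables. Interactions can violate the first requirement and collinearity can violate both. CTW close by posing the problem of variable selection under weak signals or high collinearity.

A common response to collinearity is to adjust for latent factors, as Wang (2012) and Fan, Ke and Wang (2020) do in parametric models. Fan, Wang and Zhao (2024) test nonparametrically whether one variable contributes beyond the factors. Xu et al. (2026) screen by a similar principle, with idiosyncratic variances bounded below. The target in these two papers is a conditional marginal effect, which need not reflect the role of a variable in the joint regression. For the joint problem, Comminges and Dalalyan (2012) obtain tight nonparametric conditions under well-conditioned designs, and Gao and Aragam (2025) study optimality and computation in linear models with dependent designs. Joshi, Misiakiewicz and Srebro (2024) determine the query complexity for a fixed regression model with independent variables. To our knowledge, neither the sample size nor the computation needed in the setting posed by CTW has been determined.

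We determine both for Gaussian factor designs with a fixed number $s$ of potentially contributing variables. Let $\delta$ be the local signal strength, $\beta$ the smoothness and $\sigma$ the idiosyncratic standard deviation. The answers depend on how $\sigma$ compares with
$$h=\delta^{1/\beta},$$
which is the bandwidth that CTW found best for their statistic.

First, we obtain the minimax sample size for all levels of collinearity, assuming only a bounded conditional second moment of the response. Second, we show that the two difficulties named by CTW act in opposite directions on computation. If $\sigma$ exceeds a multiple of $h\sqrt{\log n}$, statistical query algorithms need essentially an exhaustive search over $s$-tuples, however many factors there are. If $\sigma$ is below a small multiple of $h$ and $\beta\le2$, the minimax sample size is attained in time linear in $p$. Third, for smoother functions we identify the intermediate exponents. They are governed by the least degree of a polynomial vanishing on a certain union of subspaces.

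Several ideas are borrowed. Local Studentized statistics and their use given an exposure variable come from CTW. Comparing a variable with a resampled copy is the device of Candès et al. (2018), and the tail bound under symmetry goes back to Efron (1969). Our query bounds use the orthogonality method of Blum et al. (1994). Arpe and Mossel (2008) and Mousavi-Hosseini et al. (2023) observed, for Boolean and single-index models respectively, that structure in the inputs can ease computation.

Section 2 gives the method and the main results. Section 3 treats some special designs, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Main results

### 2.1. Methods

We observe $n$ independent copies of $(\mathbf X,Y)$, where
$$Y=m(X_{\mathcal M})+\varepsilon,\qquad X_j=b_j^{\mathrm T}Z+\sigma U_j\quad(j=1,\dots,p).\tag{2.1}$$
Here $\mathbb E(\varepsilon|\mathbf X)=0$ and $0<\sigma\le1$. The unobserved variables $Z\sim N(0,I_K)$ and $U_j\sim N(0,1)$ are independent. The set $\mathcal M$ has $s$ elements. Our target is the set $\mathcal M_*\subset\mathcal M$ of variables on which $m$ actually depends. The method uses $s$, $K$ and $\sigma$, but not the loadings $b_j$.

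Let $\mathbf X_j\in\mathbb R^n$ contain the observations of $X_j$. Let $\widehat{\mathbf Z}$ be $\sqrt n$ times the $n\times K$ matrix of leading orthonormal eigenvectors of $p^{-1}\sum_j\mathbf X_j\mathbf X_j^{\mathrm T}$, and let $\widehat\Pi$ be the projection onto its columns. Generate independent $N(0,I_n)$ vectors $\xi_0,\dots,\xi_p$, and put
$$\widehat{\mathbf U}_j=\sigma^{-1}(I_n-\widehat\Pi)\mathbf X_j+\widehat\Pi\xi_j .$$
The last term restores the $K$ degrees of freedom removed by the projection.

Write $\Lambda(t)=\min\{1,\max(0,t)\}$. For a set $A$ of at most $s$ variables, a *window* is a function
$$w(v)=\prod_{l=1}^{2(K+s)}\Lambda(a_l^{\mathrm T}v+a_{l0}),\qquad v\in\mathbb R^{K+|A|},$$
that is, a softened indicator of a polyhedron. Let $\mathcal W_n$ consist of the windows with all coefficients in $n^{-4}\mathbb Z\cap[-n^3,n^3]$. For $j\in A$, define
$$\ell_j(A)=\max_{w\in\mathcal W_n}\frac{(\sum_ig_i)^2}{1+\sum_ig_i^2},\qquad g_i=Y_i\{w(\widehat Z_i,\widehat U_{iA})-w(\widehat Z_i,\widehat U_{iA}^{(j)})\},\tag{2.2}$$
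where the superscript $(j)$ means that coordinate $j$ is replaced by $\xi_{i0}$. Apart from the added one, the ratio is the usual quadratic approximation to the empirical likelihood ratio for $\mathbb Eg_i=0$. For $A=\{j\}$, it is an analogue of the varying coefficient statistic of CTW, with the estimated factors as the exposure.

*Screening of order $k$*, where $1\le k\le s$, proceeds as follows.

*Step* 1. Set $R=\varnothing$.

*Step* 2. Add to $R$ every $j$ such that $\ell_j(A)>2(s+1)\log p$ for some $A\ni j$ with $|A|\le s$ and $|A\setminus R|\le k$.

*Step* 3. Repeat Step 2 until $R$ stops growing or $|R|\ge s$. Return $\widehat{\mathcal M}_k=R$.

The procedure takes $n^{O(1)}p^k$ arithmetic operations, where the power of $n$ depends on $s$ and $K$.

### 2.2. Theoretical properties

Fix $s,K\ge1$, $\beta>0$, $\lambda>0$ and an $s\times K$ matrix $B$ in which any $\min(s,K)$ rows are linearly independent. Positive constants, denoted by $c$ or $C$ with or without subscripts, depend only on these unless stated otherwise. The remaining quantities may vary with $n$. Put $\epsilon_n=n^{-2/\min(1,\beta)}$.

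**(A.1)** All $|b_j|\le1$, and $p^{-1}\sum_jb_jb_j^{\mathrm T}\succeq\lambda I_K$. The loadings indexed by $\mathcal M$ are within $\epsilon_n$ of the respective rows of $B$.

**(A.2)** The law of $Y$ given $(Z,\mathbf X)$ depends only on $X_{\mathcal M_*}$, and $\mathbb E(Y^2|\mathbf X)\le1$.

**(A.3)** On $\mathbb R^s$, $m$ and its partial derivatives of order less than $\beta$ are bounded by one. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

**(A.4)** For each $j\in\mathcal M_*$, the set $\mathcal X=\{Bz+\sigma u:|z|\le1,|u|\le1\}$ contains two points $x,x'$ that differ only in coordinate $j$ and satisfy $|m(x)-m(x')|\ge\delta$.

**(A.5)** $\log p/\log n\to\infty$. For a sufficiently small $c_0$, we have $\delta\le c_0$ if $K\ge s$, and $\delta\le c_0\sigma^{\min(1,\beta)}$ if $K<s$.

Condition (A.4) is a local signal condition like that of CTW, but it concerns the joint regression function. The bounds on $\delta$ in (A.5) are forced by (A.3) and (A.4), apart from the value of $c_0$. Indeed, for $K<s$ the coordinate segments in $\mathcal X$ have length $O(\sigma)$.

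The lower bounds hold for every fixed, known design satisfying the first sentence of (A.1) and the following condition.

**(A.6)** There are disjoint groups $G_1,\dots,G_s$, each of $N=p^{1-o(1)}$ variables, such that the loadings in $G_l$ are within $\epsilon_n$ of row $l$ of $B$.

This holds in the equicorrelated design. By (A.5), it also holds with probability tending to one if the loadings are sampled from a density bounded below near the rows of $B$.

With $h=\delta^{1/\beta}$, define
$$\mathcal I=\begin{cases}\delta^2h^{s-1}\min(h,\sigma^2),&K\ge s,\\ \delta^2h^s\sigma^{K-s},&K<s,\ \sigma\ge h,\\ \delta^2(\delta/\sigma)^{K/(\beta-1)},&K<s,\ \sigma<h.\end{cases}\tag{2.3}$$
The third case arises only for $\beta>1$. It agrees with the second up to a constant when $\sigma\asymp h$.

Next, let $D_k$ be the least degree of a nonzero polynomial on $\mathbb R^s$ that vanishes on
$$\mathcal V_k=\{Bz+t:\ z\in\mathbb R^K,\ t\text{ has at most }k\text{ nonzero entries}\},\tag{2.4}$$
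with $D_k=\infty$ if there is none. This is a finite union of subspaces, so $D_k$ is finite exactly when $k<s-K$. Every monomial of such a polynomial involves more than $k$ variables. Hence
$$D_k\ge k+1.\tag{2.5}$$

The first result takes the place of a marginal signal assumption. For $j\in A\subset\mathcal M$, write $m_A=\mathbb E\{m(X_{\mathcal M})|Z,U_A\}$ and $f_{j,A}=m_A-m_{A\setminus\{j\}}$.

**Proposition 1.** *Assume* (A.1)–(A.5), *$n\mathcal I\ge1$ and $n$ large. There are constants $C_1$ and $c$ with the following property. Suppose that*
$$k=s\qquad\text{or}\qquad\delta\ge C_1\sigma^{\min(D_k,\beta)}.\tag{2.6}$$
*Then for each $R\subsetneq\mathcal M_*$ there are $j\in\mathcal M_*\setminus R$, a set $A\subset\mathcal M$ with $j\in A$ and $|A\setminus R|\le k$, and a polyhedron $\Omega$ of positive volume such that*
$$\big[\mathbb E\{f_{j,A}1_\Omega(Z,U_A)\}\big]^2\ge c\,\mathcal I\,\mathbb P\{(Z,U_A)\in\Omega\}.$$
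*The polyhedron is defined by at most $2(K+s)$ hyperplanes, all at bounded distance from the origin.*

Thus, until all contributing variables are found, some window reveals a new one.

**Theorem 1.** *Assume* (A.1)–(A.5) *and* (2.6). *For each $\alpha>0$ there is a constant $C_2$, depending also on $\alpha$, such that if $n\mathcal I\ge C_2\log p$, then*
$$\mathbb P(\widehat{\mathcal M}_k=\mathcal M_*)\ge1-\alpha$$
*for all large $n$, uniformly over the models considered.*

For the converse we ask much less of a procedure. Say that it *screens successfully* if it returns at most $p^{1/2}$ variables, including all of $\mathcal M_*$.

**Theorem 2.** *Assume* (A.5), (A.6) *and $n\mathcal I\le c\log p$ for a sufficiently small $c$. For large $n$ and any procedure, there is a model satisfying* (A.1)–(A.4), *with $Y\in\{-1,1\}$, in which the probability of screening successfully is less than $1/2$.*

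Since (2.6) always holds for $k=s$, the minimax sample size is of order $\mathcal I^{-1}\log p$, both for screening and for exact selection.

We next ask whether a smaller search could suffice. A *statistical query algorithm* [Kearns (1998)] adaptively chooses functions $\phi(Z,\mathbf X,Y)$ with $|\phi|\le1$ and receives their expectations, each with an arbitrary error of at most $1/n$. This accuracy is better than sampling provides, and we allow the algorithm to use the loadings and the latent factors.

**Theorem 3.** *Assume* (A.5) *and* (A.6). *Suppose that a statistical query algorithm screens successfully with probability at least $1/2$ in every model satisfying* (A.1)–(A.4) *with $Y\in\{-1,1\}$. For suitable constants $c$ and $C$, it needs at least $p^{k-o(1)}$ queries in each of the following cases:*

(i) *$k=1$;*

(ii) *$k\ge2$, $D_{k-1}<\infty$ and $\delta\le c\sigma^{D_{k-1}}$;*

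(iii) *$k=s$ and $\sigma\ge Ch\sqrt{\log n}$.*

In case (iii), the proof also gives a reduction from learning a parity of $s$ bits with noise. That reduction applies to arbitrary algorithms.

The three theorems combine into the following phase diagram.

**Corollary 1.** *Consider the models* (A.1)–(A.4) *on a design satisfying* (A.6). *Let $\delta=n^{-\kappa}$, $\sigma=n^{-\zeta}$ and $\log p\asymp n^a$, with $\kappa,a>0$ and $\zeta\ge0$. If $K<s$, assume $\kappa>\zeta\min(1,\beta)$. Write* (2.3) *as $\mathcal I=n^{-\iota}$.*

*If $a>1-\iota$, no procedure screens successfully with probability tending to one uniformly. If $a<1-\iota$, $\kappa\ne\beta\zeta$ and $\kappa\ne D_k\zeta$ for every finite $D_k$, put*
$$k_*=\begin{cases}s,&\kappa>\beta\zeta,\\ \min\{k\ge1:D_k>\kappa/\zeta\},&\kappa<\beta\zeta.\end{cases}$$
*Then $\mathcal M_*$ is recovered with probability tending to one in time $p^{k_*+o(1)}$, and statistical query algorithms need $p^{k_*-o(1)}$ queries.*

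For $|Y|\le1$, the exponent $k_*$ is also attained within the query model; see the end of Appendix B.

By (2.5), $k_*\le\max(1,\lfloor\kappa/\zeta\rfloor)$ whenever $\kappa<\beta\zeta$, regardless of $s$ and $K$. In particular, for $\beta\le2$ there are only two phases. The cost falls from $p^s$ to $p$ as $\sigma$ falls below the bandwidth.

## 3. Applications to some special designs

### 3.1. Equicorrelated and one-factor designs

Taking $K=1$ and $b_j\equiv1$ gives the common correlation $1/(1+\sigma^2)$. This is a standard test case for screening under collinearity, and a variant appears in Example 3 of CTW.

For any one-factor design, $x\in\mathcal V_k$ means that at least $s-k$ of the ratios $y_l=x_l/B_l$ are equal. Li and Li (1981) proved that the polynomials in $y_1,\dots,y_s$ that vanish whenever $r+1$ variables are equal form the ideal generated by the products
$$\prod_{i=1}^r\ \prod_{l<l',\ l,l'\in E_i}(y_l-y_{l'}),$$
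where $E_1,\dots,E_r$ runs over the partitions of $\{1,\dots,s\}$ into $r$ blocks. The degree is smallest for blocks of nearly equal size. Therefore
$$D_k=\sum_{i=0}^{s-1}\Big\lfloor\frac{i}{s-k-1}\Big\rfloor\qquad(1\le k\le s-2).$$
This is Turán's minimum number of edges in a graph on $s$ vertices with no independent set of size $s-k$.

For example, let $s=4$ and $\beta>6$. Then $D_1=2$, $D_2=6$ and $D_3=\infty$, and Corollary 1 gives:

| Range of $\kappa/\zeta$ | $(1,2)$ | $(2,6)$ | $(6,\beta)$ | $(\beta,\infty]$ |
|---|---|---|---|---|
| Exponent $k_*$ | 1 | 2 | 3 | 4 |

All four phases occur with $a<1-\iota$, because shrinking $\kappa$ and $\zeta$ proportionally makes $\iota$ as small as desired.

### 3.2. Designs with a few factors

Suppose $s\ge(K+1)(k+1)$. Choose $k+1$ disjoint blocks of $K+1$ coordinates. Each supports a nonzero linear form vanishing on the range of $B$. The product of these forms vanishes on $\mathcal V_k$, so $D_k=k+1$. Hence, if $1<\kappa/\zeta<\beta$ is not an integer and $s$ is large enough, then $k_*=\lfloor\kappa/\zeta\rfloor$.

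### 3.3. Designs with at least $s$ factors

For $K\ge s$, exact selection is possible when
$$\log p=o\big(n^{1-2\kappa-(s-1)\kappa/\beta-\max(\kappa/\beta,\,2\zeta)}\big),$$
and this order cannot be improved. The statistical and computational thresholds differ. Collinearity starts to cost observations when $\sigma$ falls below $\sqrt h$, whereas the computational exponent drops to one when $\sigma$ falls below $h$.

For $s=1$ and $\sigma^2\ge h$, the allowable dimension is $\log p=o(n^{1-2\kappa-\kappa/\beta})$. The corresponding exponent in CTW, for sub-Gaussian responses and compactly supported designs, is $1-2\kappa-2\kappa/\beta$.

## 4. Discussion

In Gaussian factor designs, the ratio of the idiosyncratic noise to the bandwidth decides whether a small search can succeed. When the ratio is small, the factors locate all the contributing variables to within a bandwidth before any of them has been identified. When it is large, averaging over a single unidentified variable can erase the signal.

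The results have limits. They use normality, a known common $\sigma$, and fixed $s$ and $K$. The grid of windows was chosen for the proofs and is too large for practical use. We have not determined the computational exponent in the range $h\lesssim\sigma\lesssim h\sqrt{\log n}$. Finally, query lower bounds are not unconditional bounds on running time.

## Appendix A: Proof of Proposition 1

Identify $\mathcal M$ with $\{1,\dots,s\}$. By (A.1) and (A.3),
$$\|m(X_{\mathcal M})-m(BZ+\sigma U_{\mathcal M})\|_2=O(n^{-2}).\tag{P.1}$$
Since $n\mathcal I\ge1$, the Cauchy–Schwarz inequality lets us assume that $X_{\mathcal M}=BZ+\sigma U_{\mathcal M}$. If $K>s$, only the projection of $Z$ on the row space of $B$ matters. We may therefore assume $K\le s$.

**Lemma 1.** *Let $W\sim N(0,I_d)$ and let $f$ be bounded. Let $\Phi$ be an injective affine map from $[-1,1]^d$ into a fixed ball of $\mathbb R^d$, with image of volume $v$. Let $\psi$ be smooth on the cube, with derivatives up to order $d$ bounded by a constant. Put $\eta=|\int f(\Phi(t))\psi(t)\,dt|$. Then some parallelepiped $\Omega$ in the image, of positive volume, satisfies*
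$$\{\mathbb Ef(W)1_\Omega(W)\}^2\ge c\,\eta^2v\,\mathbb P(W\in\Omega).$$

*Proof.* Let $\varphi$ be the density of $W$. The function $\psi/(\varphi\circ\Phi)$ has bounded derivatives up to order $d$. Applying the fundamental theorem of calculus in each coordinate, we write it as $\int1\{t\ge a\}\nu(da)$, for a signed measure $\nu$ of bounded total variation. Let $\Omega_a$ be the image of the part of the cube where $t\ge a$. Then
$$\eta=2^dv^{-1}\Big|\int\mathbb E\{f(W)1_{\Omega_a}(W)\}\nu(da)\Big|.$$
Thus some $a$ has $|\mathbb Ef(W)1_{\Omega_a}(W)|\ge c\eta v$, while $\mathbb P(W\in\Omega_a)\le v$. ∎

**Lemma 2.** *Let $k\ge1$ and let $Q$ be a polynomial of degree less than $D_k$. If $Q(Bz+t)=Q(Bz)$ for all $z$ and all $t$ with at most $k$ nonzero entries, then $Q$ is constant.*

*Proof.* The identity is inherited by homogeneous parts and by derivatives along the range of $B$. If the claim fails, take a nonconstant homogeneous solution $Q$ of least degree. It vanishes on the coordinate axes, so it is not linear. By minimality, its derivatives along the range of $B$ are zero. Hence $Q(Bz)=Q(0)=0$, and $Q$ vanishes on $\mathcal V_k$. This contradicts the definition of $D_k$. ∎

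By Lemma 1, it suffices to find $j$, $A$, $\Phi$ and $\psi$ with $\eta^2v\ge c\mathcal I$ for $f=f_{j,A}$.

Fix a smooth kernel $\mathcal K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For a vector $t$, write $\mathcal K(t)=\prod_l\mathcal K(t_l)$. If $g$ has bounded Hölder norm of order $\beta'\le\beta$ and $L$ is a linear map, Taylor's theorem gives
$$\int g(y+Lt)\mathcal K(t)\,dt=g(y)+O(\|L\|^{\beta'}).\tag{P.2}$$
For a polynomial $P$, write $\bar P(y)=\mathbb EP(y+U)$ with $U$ standard normal. This map is invertible, preserves degree and commutes with differentiation.

Take $j\in\mathcal M_*\setminus R$ and the points $x=Bz_0+\sigma u_0$ and $x'=Bz_0'+\sigma u_0'$ of (A.4). Put $\theta=x_j'-x_j$, so that $|\theta|\le C$. If $K<s$, then $B$ with row $j$ deleted has full column rank. It follows that $|z_0'-z_0|\le C\sigma$, and so
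$$|\theta|\le C\sigma\qquad(K<s).\tag{P.3}$$
Below, $C_1$ is chosen large, then $c_1$ small, and $h_1=c_1h$. The following three cases cover (2.6), because $D_s=\infty$ and all $D_k=\infty$ when $K=s$.

**Case 1: $k=s$ and $\delta<C_1\sigma^\beta$.** Take $A=\mathcal M$, and take $c_1$ so small that $h_1\le\sigma$. For $a\in[h_1,\sigma]$, let $L_a$ be diagonal, with entry $a$ in position $j$ and $h_1$ elsewhere. Put
$$\mu_a(y)=\int m(y+L_at)\mathcal K(t)\,dt.$$
By (P.2), $|\mu_{h_1}-m|\le\delta/8$.

For $y=Bz_1+\sigma u_1$ with $(z_1,u_1)$ bounded, define $\Phi(t',t)=(z,u)$ by
$$z=z_1+\sigma t',\qquad Bz+\sigma u=y+L_at.$$
The image is bounded and has volume at least $ch^s\sigma^{K-s}$. The integral of $f\circ\Phi$ against $\mathcal K(t')\mathcal K(t)$ is $\mu_a(y)$ minus the corresponding integral of $m_{\mathcal M\setminus\{j\}}$. The latter depends only on $z_1$ and $y_{-j}$. Consequently, if two choices of $(a,y_j)$ with the same $(z_1,y_{-j})$ give values of $\mu_a(y)$ differing by $\delta/8$ or more, one of them yields
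$$\eta^2v\ge c\delta^2h^s\sigma^{K-s}\ge c\mathcal I.$$
For $K<s$, (P.3) lets us apply this to $\mu_{h_1}(x)$ and $\mu_{h_1}(x')$ with $z_1=z_0$.

For $K=s$, we are done unless $|\mu_\sigma-\mu_{h_1}|<\delta/8$ at both $x$ and $x'$. In that event, $|\mu_\sigma(x')-\mu_\sigma(x)|\ge\delta/2$. Define $\Phi(t,u)=(z,u)$ by
$$(Bz)_j=\tfrac12(x_j+x_j'+\theta t_j),\qquad(Bz+\sigma u)_{-j}=x_{-j}+h_1t_{-j},\tag{P.4}$$
and take $\psi=\mathcal K'(u_j)\mathcal K(u_{-j})\mathcal K(t_{-j})$. The term $m_{\mathcal M\setminus\{j\}}$ contributes nothing, since $\int\mathcal K'=0$. For bounded continuous $g$,
$$\int g(y+\sigma u)\mathcal K'(u)\,du=-\sigma\frac{d}{dy}\int g(y+\sigma u)\mathcal K(u)\,du.\tag{P.5}$$
Integrating over $t_j$ gives $\eta=2\sigma|\mu_\sigma(x')-\mu_\sigma(x)|/|\theta|$. Since $v\asymp|\theta|h^{s-1}$, we obtain $\eta^2v\ge c\sigma^2\delta^2h^{s-1}\ge c\mathcal I$.

**Case 2: $K=s$ and $\delta\ge C_1\sigma^\beta$.** Take $A=\{j\}$. Writing coordinate $j$ first, define for $y\in\mathbb R^{s-1}$
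$$g(y)=\mathbb E\int\{m(x_j'+\sigma u,\,y+\sigma U_{-j})-m(x_j+\sigma u,\,y+\sigma U_{-j})\}\mathcal K(u)\,du.$$
Let $P$ be the Taylor polynomial at zero, of degree $\lceil\beta\rceil-1$, of
$$t\mapsto m(x_j',x_{-j}+\sigma t)-m(x_j,x_{-j}+\sigma t).$$
Then $|P(0)|\ge\delta$, and $g(x_{-j}+\sigma t)=\bar P(t)+O(\sigma^\beta)$ for $|t|\le1$. Equivalence of norms in finite dimension gives $\sup_{|t|\le1}|\bar P(t)|\ge c\delta$. For large $C_1$, therefore, $|g(y_0)|\ge c\delta$ at some bounded $y_0$.

Define $\Phi(t,u_j)=(z,u_j)$ by the first equation of (P.4) and $(Bz)_{-j}=y_0+h_1t_{-j}$. Take $\psi=\mathcal K'(u_j)\mathcal K(t_{-j})$. By (P.5) and (P.2),
$$\eta=\frac{2\sigma}{|\theta|}\Big|\int g(y_0+h_1t)\mathcal K(t)\,dt\Big|\ge\frac{c\sigma\delta}{|\theta|}.$$
Again $v\asymp|\theta|h^{s-1}$, so $\eta^2v\ge c\mathcal I$.

**Case 3: $K<s$ and $\delta\ge C_1\sigma^\gamma$, where $\gamma=\min(D_k,\beta)$.** Here $\sigma<h$, so $\beta>1$ and $\gamma>1$. Let $P$ be the Taylor polynomial at zero of $y\mapsto m(Bz_0+\sigma y)$, of degree $\lceil\gamma\rceil-1<D_k$. On polynomials of at most this degree, consider the seminorm
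$$\|P\|_R=\max_{T}\ \max_{l\in T}\ \sup_{|z|,|u|\le1}\big|\mathbb E\{\partial_lP(Bz+U)\,|\,U_{R\cup T}=u\}\big|,$$
where $T$ runs over the nonempty subsets of $\mathcal M\setminus R$ of size at most $k$.

We claim that $\|P\|_R=0$ only if $P$ is a function of $y_R$. In that event the conditional expectations vanish identically, being polynomials. Smoothing also in $u$ shows that $\partial_l\bar P(Bz+t)=0$ whenever $l\in T$ and $t$ is supported in $R\cup T$. For each fixed $y_R^0$, the polynomial $Q(y)=\bar P(y_R^0,y_{\mathcal M\setminus R})$ then satisfies the hypothesis of Lemma 2, and is constant. Thus $\bar P$, and hence $P$, depends only on $y_R$.

By (P.3) and Taylor's theorem, $P$ changes by at least $\delta-C\sigma^\gamma\ge\delta/2$ between two bounded points that differ only in coordinate $j\notin R$. Equivalence of norms on the quotient by functions of $y_R$ gives $\|P\|_R\ge c\delta$.

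Now let $j$ denote a maximizing index $l$, put $A=R\cup T$ for the maximizing $T$, and set
$$F(z,u)=\frac{\partial m_A}{\partial u_j}(z,u)=\sigma\,\mathbb E\{\partial_jm(X_{\mathcal M})\,|\,Z=z,U_A=u\}.$$
Since $\sigma\partial_jm(Bz_0+\sigma y)=\partial_jP(y)+O(\sigma^\gamma|y|^{\gamma-1})$, we have $|F(z_1,u_1)|\ge c\delta$ at some bounded point. In particular, $j\in\mathcal M_*\setminus R$.

The function $F/\sigma$ has bounded Hölder norm of order $\beta-1$ in $(z,\sigma u)$. Put $h_2=c_1(\delta/\sigma)^{1/(\beta-1)}$, and take $\Phi(t',t)=(z_1+h_2t',u_1+t)$ and $\psi=\mathcal K(t')\partial_j\mathcal K(t)$. Integration by parts and (P.2) give
$$\eta\ge|F(z_1,u_1)|-C\sigma(h_2+\sigma)^{\beta-1}\ge c\delta.$$
As $v\asymp h_2^K$, we conclude that $\eta^2v\ge c\mathcal I$. ∎

## Appendix B: Proof of Theorem 1

By (2.3) and (A.5), $\mathcal I\le\sigma$. Taking $C_2\ge1$, we thus have $\sigma\ge1/n$ and $\log p\le n$. Write $t(g)=\sum_ig_i/(1+\sum_ig_i^2)^{1/2}$.

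*Replacing the estimated factors.* Let $\mathbf Z$ be the $n\times K$ matrix of true factors and $\Pi$ the projection onto its columns. Put
$$\mathbf U_j^\circ=(I_n-\Pi)\mathbf U_j+\Pi\xi_j.$$
Given $\mathbf Z$, the matrix $p^{-1}\sum_j\mathbf X_j\mathbf X_j^{\mathrm T}$ has mean $\mathbf Z(p^{-1}\sum_jb_jb_j^{\mathrm T})\mathbf Z^{\mathrm T}+\sigma^2I_n$. Its expected squared Frobenius distance from this mean is $O(n^2/p)$. The $K$th eigengap of the mean exceeds $\lambda n/2$ with probability tending to one. The Davis–Kahan theorem gives $\|\widehat\Pi-\Pi\|=O_p(p^{-1/2})$. Moreover,
$$\widehat{\mathbf U}_j-\mathbf U_j^\circ=(\Pi-\widehat\Pi)(\sigma^{-1}\mathbf X_j-\xi_j),\qquad\widehat{\mathbf Z}-\Pi\widehat{\mathbf Z}=(\widehat\Pi-\Pi)\widehat{\mathbf Z}.$$
With probability tending to one, all the normal variables involved are bounded by $n$. By (A.5), these differences are then smaller than any power of $1/n$, uniformly in $j$. Also $\Pi\widehat{\mathbf Z}=\mathbf ZH$, where the singular values of $H$ tend to one because $\widehat{\mathbf Z}^{\mathrm T}\widehat{\mathbf Z}=nI_K$.

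Call a statistic *ideal* if it is computed from $(\mathbf Z,\mathbf U^\circ)$. The map $t$ is $2\sqrt n$-Lipschitz, and $\sum_iY_i^2=O_p(n)$. Rounding the coefficients of a window to $n^{-4}\mathbb Z$ changes its values at the data by $O(n^{-3})$, and hence changes $t$ by $o_p(1)$. Windows remain windows under linear changes of their argument. Two conclusions follow, with uniform $o_p(1)$ errors:

(a) Every value of $t$ used in (2.2) is approximated by an ideal statistic whose coefficients lie in $n^{-4}\mathbb Z\cap[-n^4,n^4]$.

(b) Every ideal statistic with coefficients $O(n^2)$, even if they depend on the data, is approximated by a value of $t$ used in (2.2).

*No false selections.* Fix $j\notin\mathcal M_*$, a set $A\ni j$ and a window. Given $\mathbf Z$, the responses and the other $\mathbf U_l^\circ$, the vectors $\mathbf U_j^\circ$ and $\xi_0$ are independent $N(0,I_n)$, by (A.2). The ideal $g_i$ are therefore conditionally independent and symmetric. Conditioning also on their absolute values, Hoeffding's inequality gives $\mathbb P(|t|>x)\le2e^{-x^2/2}$.

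There are $p^{s+o(1)}$ choices of $j$, $A$ and a window in (a). Taking $x=\{2(s+1)\log p\}^{1/2}-1$ shows that, with probability tending to one, no variable outside $\mathcal M_*$ is ever added.

*Progress at each step.* Fix $R\subsetneq\mathcal M_*$ and take $j,A,\Omega$ from Proposition 1. Put
$$g_i^*=Y_i\{1_\Omega(Z_i,U_{iA})-1_\Omega(Z_i,U_{iA}^{(j)})\},\qquad\pi=\mathbb P\{(Z,U_A)\in\Omega\}.$$
These variables are independent, with mean $\mu=\mathbb E(f_{j,A}1_\Omega)$ and second moment at most $2\pi$. Since $|\mu|\le2\pi$ and $\mu^2\ge c\mathcal I\pi$, we have $n\pi\ge1$ for large $n$. For $0<\epsilon<1$, the inequalities of Chebyshev and Markov give, with probability at least $1-2\epsilon$,
$$|t(g^*)|\ge\{\epsilon n\mu^2/(3\pi)\}^{1/2}-1\ge(c\epsilon n\mathcal I)^{1/2}-1.\tag{P.6}$$
Replace each half-space $\{e^{\mathrm T}v\ge d\}$ defining $\Omega$, where $|e|=1$, by $\Lambda\{n^2(e^{\mathrm T}v-d)\}$. The resulting window $w_\Omega$ agrees with $1_\Omega$ at all $2n$ arguments with probability $1-O(1/n)$.

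Write $\mathbf U_l^\circ=\mathbf U_l+\mathbf Z\gamma_l$. Here $\mathbf Z\gamma_l=\Pi(\xi_l-\mathbf U_l)$ has squared length distributed as $2\chi_K^2$. The window
$$(z,u)\mapsto w_\Omega\{z,(u_l-\gamma_l^{\mathrm T}z)_{l\in A}\}$$
has coefficients $O(n^2)$ with probability tending to one. Its ideal statistic is exactly the softened $t(g^*)$, with $\xi_0$ replaced by $\xi_0-\mathbf Z\gamma_j$.

This shift is independent of $\xi_0$. For any fixed vector $a$ and set $E$, the Cauchy–Schwarz inequality gives $\mathbb P(\xi_0+a\in E)\le e^{|a|^2/2}\mathbb P(\xi_0\in E)^{1/2}$. The shifted statistic therefore violates the bound in (P.6) with probability at most
$$\mathbb P(2\chi_K^2>L^2)+e^{L^2/2}\{2\epsilon+O(1/n)\}^{1/2}.$$
Choose $L$ and then $\epsilon$ to make this less than $2^{-s-1}\alpha$, and then choose $C_2$ large. By (b) and a union bound over $R$, with probability at least $1-\alpha/2-o(1)$ Step 2 enlarges every $R\subsetneq\mathcal M_*$. Together with the absence of false selections, this proves the theorem. ∎

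In the query model with $|Y|\le1$, one can run the same iteration by querying $\mathbb E[Y\{w(Z,U_A)-w(Z,U_A^{(j)})\}]$ for $w\in\mathcal W_n$, with the resampled coordinate integrated out. This expectation is zero for $j\notin\mathcal M_*$. For the rounded $w_\Omega$, its absolute value is at least $c\mathcal I-O(n^{-2})$, which is much larger than $1/n$. Thus $p^{k+o(1)}$ queries suffice under the conditions of Theorem 1.

## Appendix C: Proofs of the lower bounds

Throughout, $Y\in\{-1,1\}$ has conditional mean $m(X_{\mathcal M})$ given $(Z,\mathbf X)$.

*Proof of Theorem 2.* We first construct a function $m$ that depends on all $s$ variables, satisfies (A.3), (A.4) and $|m|\le1/2$, and has
$$V(m):=\mathbb E\operatorname{var}\{m(BZ+\sigma U)\,|\,Z,U_2,\dots,U_s\}\le C\mathcal I.$$
By the Gaussian Poincaré inequality, $V(m)\le\min\{\mathbb Em^2,\sigma^2\mathbb E(\partial_1m)^2\}$. The density of $BZ+\sigma U$ is at most $C\sigma^{-(s-K)_+}$, and any $\min(s,K)$ of its coordinates have a bounded joint density.

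Let $\chi$ be smooth, supported in $[-2,2]^s$, and equal to $x_1+\dots+x_s$ on $[-1,1]^s$. For a small $c_2$ and any $0<\rho\le1$, the functions
$$m^{(1)}(x)=c_2\rho^\beta\chi(x/\rho),\qquad m^{(2)}(x)=c_2\rho^\beta\chi(x_1,x_2/\rho,\dots,x_s/\rho)$$
satisfy (A.3) and are bounded by $1/2$. We check (A.4) by comparing the origin with points on the coordinate axes.

If $K\ge s$, then $\mathcal X$ contains a fixed ball about the origin, and both functions satisfy (A.4) with $\rho=Ch$. We have $V(m^{(1)})\le C\delta^2h^s$ and $V(m^{(2)})\le C\sigma^2\delta^2h^{s-1}$. Take the function with the smaller bound.

If $K<s$, then $\mathcal X$ contains the ball of radius $\sigma$. By (A.5), we can choose $\rho\le1$ with $c_2\rho^\beta\min(1,\sigma/\rho)=\delta$, taking $\rho\le\sigma$ when $\beta\le1$. Then $m^{(1)}$ satisfies (A.4). If $\rho\le\sigma$, then $\rho\asymp h$ and $\mathbb E(m^{(1)})^2\le C\delta^2h^s\sigma^{K-s}$. Otherwise $\rho\asymp(\delta/\sigma)^{1/(\beta-1)}$ and $\sigma^2\mathbb E(\partial_1m^{(1)})^2\le C\delta^2\rho^K$. In both cases $V(m^{(1)})\le C\mathcal I$.

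Now fix one variable in each of $G_2,\dots,G_s$, and draw the first argument of $m$ uniformly from $G_1$. Two laws on $\{-1,1\}$ with means $a,a'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $4(a-a')^2/3$. By (P.1), the divergence between any two of the $N$ sample distributions is at most $Cn(\mathcal I+n^{-4})$. Fano's inequality for lists bounds the average success probability by
$$\frac{Cn(\mathcal I+n^{-4})+\log2}{\log(N/p^{1/2})},$$
which is less than $1/2$ for small $c$ and large $n$. ∎

*Proof of Theorem 3.* We consider a family of tuples $S\in G_1\times\dots\times G_s$ and decompositions
$$m(X_S)=g+v_S+r_S.\tag{P.7}$$
Here $g$ is a function of $(Z,\mathbf X)$ that does not depend on $S$, with $|g|\le1$. We require $\|v_S\|_2\le1$ and $\|r_S\|_2\le1/(2n)$. We also require each $v_S$ to be orthogonal to all but a fraction $2^sN^{-k}$ of the $v_{S'}$.

Write a query as $\phi=\phi_0+Y\phi_1$, where $\phi_0,\phi_1$ are functions of $(Z,\mathbf X)$ and $|\phi_1|\le1$. Bounding the Gram matrix of the $v_S$ by its absolute row sums shows that the average of $\{\mathbb E(\phi_1v_S)\}^2$ over $S$ is at most $2^sN^{-k}$. Hence the answer $\mathbb E(\phi_0+g\phi_1)$ is admissible for all but a fraction $2^{s+2}n^2N^{-k}$ of the tuples.

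Fix the random seed of the algorithm and give these answers. Its $q$ queries and its output then do not depend on $S$. In each family below, some contributing index is uniform on a group $G_l$. The average success probability is therefore at most
$$2^{s+2}qn^2N^{-k}+p^{1/2}/N,$$
which forces $q\ge p^{k-o(1)}$. It remains to construct (P.7).

(i) Use the function and the $N$ tuples from the proof of Theorem 2. Replace the loadings by the rows of $B$, absorbing the error (P.1) in $r_S$. Let $g$ be the conditional mean given $Z$ and the $s-1$ fixed variables. The remaining terms $v_S$ are mutually orthogonal.

(ii) Put $D=D_{k-1}$. Since $\mathcal V_{k-1}$ is a cone, a nonzero homogeneous polynomial $P$ of degree $D$ vanishes on it. Let $J$ be the set of variables appearing in $P$, and put $F_0(x)=P(x)e^{-|x_J|^2/4}$.

The Fourier transform of $F_0$ in $x_J$ is a polynomial times $e^{-|\omega|^2}$. For $0\le t\le1$, define $F_t$ by multiplying this transform by $e^{t|\omega|^2/2}$. Each derivative of $F_t$ is bounded uniformly in $t$, and
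$$\mathbb EF_{\sigma^2}(x+\sigma U)=F_0(x),\qquad\partial_tF_t=-\tfrac12\Delta F_t.$$
Take $m=c_3F_{\sigma^2}$, with $c_3$ small enough for (A.3).

To check (A.4), expand $F_t(x)$ at $(t,x)=(0,0)$. As $\sigma\to0$,
$$\sigma^{-D}F_{\sigma^2}(\sigma u)\to\sum_{i\ge0}\frac{(-1/2)^i}{i!}\Delta^iP(u)$$
uniformly for $|u|\le1$. The Gaussian smoothing of the limit is $P$, so the limit depends on every variable in $J$. For $\sigma>0$, the left side is analytic, nonzero and vanishes as $|u_J|\to\infty$, so it also varies with every such variable on the unit ball. By compactness of $[0,1]$, its oscillation in each of these coordinates is bounded below uniformly in $\sigma$. Thus (A.4) holds with contributing set $J$ whenever $\delta\le c\sigma^D$.

Replace the loadings by the rows of $B$ as in (i), let $v_S$ be the resulting value of $m$, and take $g=0$. For $|T|\le k-1$, consider the bounded function
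$$x_T\mapsto\mathbb E\,m\{x_T,(Bz+\sigma U)_{T^c}\}.$$
Its convolution with $N(0,\sigma^2I)$ is $c_3F_0\{x_T,(Bz)_{T^c}\}$, which is zero because the argument lies in $\mathcal V_{k-1}$. Gaussian convolution is injective on bounded functions. Hence $v_S$ has conditional mean zero given $Z$ and any $k-1$ of its idiosyncratic variables.

Two terms $v_S$ and $v_{S'}$ are conditionally independent given $Z$ and their shared variables. They are therefore orthogonal unless $S$ and $S'$ agree in at least $k$ positions. This exception covers at most a fraction $2^sN^{-k}$ of $G_1\times\dots\times G_s$.

(iii) Put $\rho=C_3h$ and $m(x)=\delta\prod_{l=1}^s\cos(x_l/\rho)$, with $C_3$ large. Choose the constant in the theorem so that $\sigma\ge\rho\sqrt{6\log n}$. Then (A.3) holds, and so does (A.4), because $\pi\rho\le\sigma$. Moreover,
$$|\mathbb E\{\cos(X_j/\rho)|Z\}|\le e^{-\sigma^2/(2\rho^2)}\le n^{-3}.$$
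Let $e_j=\cos(X_j/\rho)-\mathbb E\{\cos(X_j/\rho)|Z\}$ and $v_S=\delta\prod_{j\in S}e_j$. These functions are mutually orthogonal, and $|m(X_S)-v_S|\le Cn^{-3}$. Thus (P.7) holds with $g=0$ and $k=s$. ∎

*The reduction in case* (iii). Let $\omega$ be uniform on $\{-1,1\}^p$, and let $Y\in\{-1,1\}$ satisfy $\mathbb E(Y|\omega)=2^s\delta\prod_{j\in S}\omega_j$ for an unknown $S\in G_1\times\dots\times G_s$. Any larger bias can be reduced to this one by flipping labels at random. Draw $Z$, and then draw each $X_j$ from the $N(b_j^{\mathrm T}Z,\sigma^2)$ density multiplied by $1+\omega_je_j/2$. Rejection sampling does this in expected time $O(p)$.

Averaging over $\omega$ shows that $(Z,\mathbf X)$ follows the design (2.1). Given $(Z,\mathbf X)$, the $\omega_j$ are independent with means $e_j/2$, so $\mathbb E(Y|Z,\mathbf X)=v_S$. A sample of size $n$ is therefore within $O(n^{-2})$ in total variation of a sample from the model in (iii). Any procedure that selects $\mathcal M_*$ in that model also recovers the noisy parity.

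*Proof of Corollary 1.* The impossibility statement is Theorem 2. If $a<1-\iota$, then $n\mathcal I/\log p\to\infty$ and (2.6) holds with $k=k_*$, so Theorem 1 applies. The query bound follows from Theorem 3(iii) if $\kappa>\beta\zeta$. Otherwise it follows from (i) if $k_*=1$, and from (ii) if $k_*\ge2$, since then $D_{k_*-1}\zeta<\kappa$. ∎

## References

Arpe, J. and Mossel, E. (2008). Multiple random oracles are better than one. arXiv:0804.3817.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. 26th ACM STOC* 253–262.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B* **80** 551–577.

Chang, J., Tang, C. Y. and Wu, Y. (2016). Local independence feature screening for nonparametric and semiparametric models by marginal empirical likelihood. *Ann. Statist.* **44** 515–539.

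Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40** 2667–2696.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* **106** 544–557.

Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. *J. Econometrics* **216** 71–85.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **70** 849–911.

Fan, J., Wang, W. and Zhao, Y. (2024). Conditional nonparametric variable screening by neural factor regression. arXiv:2408.10825.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

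Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45** 983–1006.

Li, S.-Y. R. and Li, W.-C. W. (1981). Independence numbers of graphs and generators of ideals. *Combinatorica* **1** 55–61.

Mousavi-Hosseini, A., Wu, D., Suzuki, T. and Erdogdu, M. A. (2023). Gradient-based feature learning under structured data. *Adv. Neural Inf. Process. Syst.* **36**.

Wang, H. (2012). Factor profiled sure independence screening. *Biometrika* **99** 15–28.

Xu, M., Cai, L., Shi, Y., Guo, X. and Hu, Q. (2026). Multicollinearity-agnostic feature screening for non-Euclidean responses: a factor adjusted approach. arXiv:2609.08178.
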